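# An elementary proof of identifiability for partially implemented treatment rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an individualized treatment rule is followed for some patients only, the observed treatment is a mixture of the rule and usual care. Grolleau, Petit and Porcher showed that the logistic version of this mixture is identifiable, using power series and analytic continuation in several variables. We give a short algebraic proof of their theorem at full strength. It rests on a linear recurrence, verified in one line, and on one division. No outside result is invoked and no case distinction on the parameters is needed. The same argument applies to discrete covariates, as we illustrate with a dialysis rule based on an integer-valued severity score.

## 1 Introduction

An individualized treatment rule (ITR) turns the characteristics of a patient into a treatment recommendation. Physicians may or may not act on it, and medical records seldom say whether they did. To evaluate a rule that is already in use, one must therefore separate the prescriptions due to the rule from those due to usual care. Grolleau, Petit and Porcher [1] do so with a mixture of experts [2]. Their theorem [1, Appendix D] states that the mixture is identifiable whenever each of the two treatments is recommended on a set with non-empty interior. In this paper, we give a simpler proof of that theorem.

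The original proof takes the reciprocal of the propensity score on one recommendation region and expands it as a multivariate power series. Analytic continuation carries the resulting identity to the other region, where the parameters are recovered. We keep from [1] the idea of taking reciprocals and extending an identity beyond its region. Our observation is that, on either region, the identity to be extended involves only six exponentials. Hence, if it holds at six equally spaced points, it holds at the next one. The recurrence behind this fact is classical and underlies the method of Prony [3]; see Plonka and Tasche [4] for a survey.

Identifiability has long been studied for finite mixtures [5] and for mixtures of experts [6]. Apart from [1], the closest works concern a single product of two logistic functions. Shajarisales et al. [7] and Furmańczyk et al. [8] study the recovery of its two factors, up to exchange, when the product is known on the whole space. Tomo et al. [9, Proposition 5.1] show that an open set suffices, provided the two slopes are not both zero. A proof of the theorem along that route must establish their proposition, rule out the exchange, and treat zero slopes separately. We need none of these steps, because we never factor a single product.

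In the setup section, we recall the model. In the identifiability section, we state the theorem and a variant for discrete covariates. In the application section, we apply the variant to a rule evaluated in [1]. The whole proof of the theorem is Appendix A, and the variant is proved in Appendix B.

## 2 Setup

We use the notation of [1]. A patient has covariates $X$ with values in $\mathcal X\subset\mathbb R^d$ and receives a treatment $A\in\{0,1\}$. The ITR is a known map $r\colon\mathcal X\to\{0,1\}$. Given $X=x$, the rule is implemented with probability $\rho(x)$, and then $A=r(x)$. Otherwise, usual care assigns $A=1$ with probability $\pi^{s=0}(x)$. Implementation is not observed.

Both unknown functions are logistic. For $\theta=(\alpha,a,\beta,b)\in\mathbb R^{2d+2}$, we write

$$
u(x)=\alpha^Tx+a,\qquad v(x)=\beta^Tx+b,\qquad
\rho=\frac{1}{1+e^{-u}},\qquad \pi^{s=0}=\frac{1}{1+e^{-v}}.
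$$

The propensity score $\mathbb P(A=1\mid X=x)$ is then

$$
\pi(x,\theta)=\rho(x)r(x)+\{1-\rho(x)\}\pi^{s=0}(x). \tag{1}
$$

The model is *identifiable* if $\theta=\theta'$ whenever $\pi(x,\theta)=\pi(x,\theta')$ for all $x\in\mathcal X$. Throughout, a prime marks a quantity computed from $\theta'$.

## 3 Identifiability

### 3.1 Continuous covariates

**Theorem** (Grolleau, Petit and Porcher [1]). *Let $\mathcal X\subset\mathbb R^d$ be open, and suppose that each of the sets $\{r=0\}$ and $\{r=1\}$ has an interior point. Then model (1) is identifiable.*

The proof, in Appendix A, looks at the patients who are treated against the recommendation. For such a patient, the rule was not implemented and usual care chose the other option, so the probability of this event is a product of two logistic terms. There is one product for each recommendation. Once both are known at the same covariate value, their ratio gives the odds of treatment under usual care.

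### 3.2 Discrete covariates

Interior points serve only to supply six equally spaced covariate values. Accordingly, we say that $y\in\mathbb R^d$ is *reachable* from a set $E$ if there are $x_0,h\in\mathbb R^d$ and an integer $N\ge 0$ such that

$$
x_0,\ x_0+h,\ \dots,\ x_0+5h\in E\qquad\text{and}\qquad y=x_0+Nh.
$$

**Proposition.** *Let $X$ be any random vector in $\mathbb R^d$, and let $r$ be measurable with $0<\mathbb P\{r(X)=1\}<1$. For $j=0,1$, let $E_j$ be the support of the law of $X$ given $r(X)=j$. Suppose that no affine hyperplane contains all the points reachable from both $E_0$ and $E_1$. If $\pi(X,\theta)=\pi(X,\theta')$ almost surely, then $\theta=\theta'$.*

This by-product is proved in Appendix B and is not needed for the theorem. An affine spanning condition also appears in the result of Tomo et al. on a single logistic product [9, Theorem 5.2], which requires at least one continuous covariate.

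## 4 Application to dialysis initiation based on SOFA scores

The partially implemented rule evaluated in [1, Section 5.2] recommends dialysis when the Sequential Organ Failure Assessment (SOFA) score exceeds 11. Write $x=(t,w)$, where $t$ is the score and $w\in\mathbb R^{d-1}$ collects the other covariates. The score is an integer, so the covariate set is not open. Nor can the theorem be applied at a fixed score, since $r$ is then constant.

Suppose that the support of $X$ contains the finite set

$$
G=\{6,7,\dots,17\}\times W,
$$

where $W$ consists of $d$ affinely independent points of $\mathbb R^{d-1}$. For each $w\in W$, the six points $(6,w),\dots,(11,w)$ lie in $E_0$, and the six points $(17,w),\dots,(12,w)$ lie in $E_1$. Counting upward from 6 and downward from 17, we see that every point of $G$ is reachable from both sets. As $G$ lies in no affine hyperplane, the proposition shows that $\theta$ is identified. The same then holds for submodels in which some coefficients are set to zero, such as the one fitted in [1]. We have not checked the support condition against the data analysed there.

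## 5 Discussion

Our aim was to reduce the identifiability theorem to elementary algebra. In [1], the passage from one recommendation region to the other is delegated to the principle of analytic continuation. Here it is carried out in full by identity (A2) below, which uses only the relation $e^{s+t}=e^se^t$. The two regions are treated alike, and zero or coinciding slopes need no special care.

The result has some limitations. Both recommendations must occur: if $r\equiv1$, model (1) is unchanged by $(u,v)\mapsto(v,u)$, and if $r\equiv0$, it is unchanged by $(u,v)\mapsto(-v,-u)$. Our argument also depends on the logistic link. Finally, it concerns exact probabilities and says nothing about the precision of estimates in finite samples.

## Supplementary material

### A Proof of the theorem

Suppose that $\pi(\cdot,\theta)=\pi(\cdot,\theta')$ on $\mathcal X$. On all of $\mathbb R^d$, define

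$$
F_0=(1+e^{u})(1+e^{-v}),\qquad F_1=(1+e^{u})(1+e^{v}).
$$

By (1),

$$
\begin{aligned}
\pi&=(1-\rho)\,\pi^{s=0}=1/F_0 &&\text{on }\{r=0\},\\
1-\pi&=(1-\rho)(1-\pi^{s=0})=1/F_1 &&\text{on }\{r=1\}.
\end{aligned}\tag{A1}
$$

Fix $j\in\{0,1\}$. By (A1), the difference $H=F_j-F_j'$ vanishes on $\{r=j\}$. When the two products are expanded, the terms equal to 1 cancel, which leaves

$$
H(x)=\sum_{i=1}^{6}c_i\,e^{\lambda_i^Tx}
$$

for some $c_i\in\mathbb R$ and $\lambda_i\in\mathbb R^d$, not necessarily distinct.

Let $y\in\mathbb R^d$, and let $x_0$ be an interior point of $\{r=j\}$. Put $h=(y-x_0)/N$, with the integer $N\ge1$ so large that $x_0,x_0+h,\dots,x_0+5h$ lie in $\{r=j\}$. Write $P(z)=\prod_{i=1}^6\big(z-e^{\lambda_i^Th}\big)=\sum_{m=0}^6p_mz^m$. For every $x\in\mathbb R^d$,

$$
\sum_{m=0}^{6}p_m\,H(x+mh)=\sum_{i=1}^{6}c_i\,e^{\lambda_i^Tx}\,P\big(e^{\lambda_i^Th}\big)=0. \tag{A2}
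$$

Since $p_6=1$, six consecutive zeros in the sequence $H(x_0),H(x_0+h),H(x_0+2h),\dots$ force the next term to be zero. The first six terms are zero, so all are. In particular, $H(y)=H(x_0+Nh)=0$.

Thus $F_0=F_0'$ and $F_1=F_1'$ on $\mathbb R^d$. The identities

$$
e^{v}=F_1/F_0,\qquad 1+e^{u}=F_1/(1+e^{v}) \tag{A3}
$$

now give $v=v'$ and then $u=u'$ on $\mathbb R^d$, that is, $\theta=\theta'$. $\square$

### B Proof of the proposition

For $j=0,1$, the zero set of $F_j-F_j'$ is closed. By (A1), it contains $X$ with probability one given $r(X)=j$, so it contains $E_j$. Identity (A2) holds for every step $h$, with $P$ defined accordingly, so this zero set also contains every point reachable from $E_j$.

By (A3), the affine functions $u-u'$ and $v-v'$ therefore vanish at every point reachable from both $E_0$ and $E_1$. No affine hyperplane contains all these points, so both functions are identically zero, and $\theta=\theta'$. $\square$
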